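\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathcal E}
\newcommand{\T}{{\sf T}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\hG}{\widehat G}
\newcommand{\hx}{\widehat x}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{A short proof that rank constrained positive semidefinite matrix completion is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E.-Nagy, Laurent and Varvitsiotis proved that, for every fixed $k\ge 2$, membership is NP-hard both for the rank constrained elliptope $\EE_k(G)$ and for its convex hull. We give a short proof of both statements by a reduction from $3$-colorability that is the same for all $k$. It rests on the fact that a connected graph drawn on the unit circle, with every edge spanning $120$ degrees, occupies at most three points. We also give a short proof of the refinement for $k\ge 3$, in which all prescribed off-diagonal entries are zero and $G$ is an iterated suspension of a planar graph.
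\end{abstract}

\section{Introduction}

A labeling of the nodes of a graph by unit vectors gives each edge a weight, namely the inner product of the labels at its ends. Recovering a labeling from the weights is a semidefinite feasibility problem when the dimension is free. This note gives an elementary explanation of why the problem is hard when the dimension is fixed. We use the terminology of \cite{ELV}.

\begin{definition}
Let $G=(V,E)$ be a graph and let $x\in\R^E$. Unit vectors $v_i\in\R^k$ $(i\in V)$ form a {\em Gram representation} of $x$ if $v_i^\T v_j=x_{ij}$ on every edge $\{i,j\}$. The {\em rank constrained elliptope} $\EE_k(G)$ is the set of all $x$ having a Gram representation in $\R^k$.
\end{definition}

Regard $x$ as a partial symmetric matrix with ones on the diagonal. Then $x\in\EE_k(G)$ says that the missing entries can be chosen to make the matrix positive semidefinite of rank at most $k$. For fixed $k$ we study two questions, whose input is a graph $G=(V,E)$ together with $x\in\Q^E$:
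\begin{center}
{\em Does $x$ lie in $\EE_k(G)$? \qquad Does $x$ lie in $\conv\EE_k(G)$?}
\end{center}

E.-Nagy, Laurent and Varvitsiotis \cite[Theorems 3.2, 3.3 and 4.2]{ELV} proved that both are NP-hard for every $k\ge 2$. Their proof has three parts. For $k\ge 3$ it quotes the hardness of orthogonal representations in $\R^3$, due to Peeters \cite{P}. For $k=2$ it quotes the hardness of embedding weighted graphs in the line, due to Saxe \cite{Saxe}, and passes from the line to the circle by means of edge signings and a small angle with rational cosine. For the convex hull it attaches a triangle to every edge, and then uses the extreme points of the set of $3\times 3$ correlation matrices \cite{GPW} and a lemma on clique sums.

We start instead from a large angle. On the circle, the weight $-1/2$ expresses $3$-colorability with no gadget at all, and $k-2$ apex nodes bring $\R^k$ down to the plane (Theorem~\ref{thm:main}). For the convex hull we keep the triangles of \cite{ELV}, whose analysis we reduce to expanding one square (Theorem~\ref{thm:conv}). The only hardness result we quote is that of $3$-colorability, and all weights come from a fixed list of five numbers. For $k\ge 3$, the theorem in \cite{ELV} also covers the special case $x=\zero$ on suspensions of planar graphs, by a planar version of Peeters' theorem. We prove this case directly as well (Theorem~\ref{thm:zero}).

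Several of the ingredients have appeared before. Gram representations of the constant weight $-1/2$ are the strict vector $3$-colorings of Karger, Motwani and Sudan \cite{KMS}; see \cite{MSW} for the role of their rank. The closest work we know is that of Kallaugher, Parekh, Thompson, Wang and Yirka \cite{KPTWY} on vector versions of the maximum cut problem. They use the correspondence between $3$-colorings and equilateral triangles on a circle inside one of their reductions, and in dimension three they combine a common apex with a triangle on every edge. Our contribution is to apply this correspondence to the completion problem, where it makes the theorems of Saxe and Peeters and the distinction between $k=2$ and $k\ge 3$ unnecessary. Raising the dimension by orthogonal apex nodes is taken from \cite{ELV}, and the prism in Section~\ref{sec:zero} is Peeters' gadget. Longer arguments give hardness of approximation, both for the rank of a completion \cite{HMRW,CH} and for optimization over $\EE_k(G)$ \cite{Pid}.

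\medskip
{\bf Contents of the paper.}
Section~\ref{sec:prelim} states the coloring problem from which we reduce. The two hardness results are proved in Sections~\ref{sec:circle} and~\ref{sec:conv}. Section~\ref{sec:zero} treats zero weights and is not used elsewhere. Section~\ref{sec:final} comments on optimization.

\medskip
{\bf Some notation.}
Graphs are finite and simple, and colorings are proper. For $p\ge 0$, the {\em suspension} $\nabla^pH$ is the graph $H$ together with $p$ further nodes, the {\em apex} nodes, each adjacent to every other node. In particular $\nabla^0H=H$. We write $\zero$ for the zero vector of edge weights.

\section{Preliminaries}\label{sec:prelim}

All our reductions are polynomial time many-one reductions from the following problem.

\begin{theorem}[\cite{St,GJS}]\label{thm:col}
Deciding whether a planar graph $H$ is $3$-colorable is NP-complete.
\end{theorem}

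We may take $H$ to be connected and to have an edge, since joining its components by bridges affects neither planarity nor $3$-colorability. Planarity serves only to restrict the graphs in our conclusions. Without that restriction, ordinary $3$-colorability is enough.

\section{Testing membership in $\EE_k(G)$}

\subsection{The case of weights $0$ and $-1/2$}\label{sec:circle}

Fix $k\ge 2$. To a connected graph $H$ we associate the instance
\begin{equation}\label{eq:instance}
G=\nabla^{k-2}H,\qquad
x_e=\begin{cases}-1/2&\text{if $e$ is an edge of $H$,}\\ 0&\text{if $e$ contains an apex node.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:circle}
We have $x\in\EE_k(G)$ if and only if $H$ is $3$-colorable.
\end{lemma}

\begin{proof}
Given a $3$-coloring, represent the colors by three coplanar unit vectors at mutual angles $2\pi/3$, and give the apex nodes an orthonormal basis of the orthogonal complement of their plane. This is a Gram representation of $x$ in $\R^k$.

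Conversely, take a Gram representation of $x$ in $\R^k$. The $k-2$ apex vectors are orthonormal, and the vectors of $H$ lie in their orthogonal complement, which is a plane. Identify this plane isometrically with $\C$ so that some node of $H$ has label $1$. Along an edge of $H$ the label is multiplied by $\omega$ or $\omega^{-1}$, where $\omega$ is a primitive cube root of unity. As $H$ is connected, all its labels lie in $\{1,\omega,\omega^2\}$. Adjacent nodes have different labels, so this is a $3$-coloring.
\end{proof}

With Theorem~\ref{thm:col} this gives the first main result.

\begin{theorem}\label{thm:main}
For every fixed $k\ge 2$, membership in $\EE_k(G)$ is NP-hard. This holds even if all weights are $0$ or $-1/2$ and $G=\nabla^{k-2}H$ with $H$ planar.
\end{theorem}

\subsection{The case of zero weights}\label{sec:zero}

On the circle, each edge determines a triple of points, and edges that meet determine the same triple. We imitate this in $\R^3$. In a Gram representation of $\zero$ in $\R^3$, the two vectors of an edge lie on a unique triple of mutually orthogonal lines through the origin, which we call the {\em frame} of the edge. Edges that meet may now have different frames, but a small gadget forces them to agree.

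The {\em prism} consists of two triangles $a_1a_2a_3$ and $b_1b_2b_3$ and the three edges $\{a_r,b_r\}$; see Figure~\ref{fig:prism}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\coordinate (a1) at (0,0);   \coordinate (a2) at (0,2);
\coordinate (b1) at (4,0);   \coordinate (b2) at (4,2);
\coordinate (a3) at (1.2,1); \coordinate (b3) at (2.8,1);
\draw (a1)--(a3)--(a2)--(b2)--(b3)--(b1)--(b2);
\draw (a3)--(b3);
\draw[line width=2pt] (a2)--(a1)--(b1);
\foreach \p in {a1,a2,a3,b1,b2,b3} \fill (\p) circle (2.5pt);
\node[left] at (a1) {$a_1$};  \node[left] at (a2) {$a_2$};
\node[right] at (b1) {$b_1$}; \node[right] at (b2) {$b_2$};
\node[above right] at (a3) {$a_3$}; \node[above left] at (b3) {$b_3$};
\end{tikzpicture}
\caption{The prism, to be attached along the bold path.}\label{fig:prism}
\end{figure}

\begin{lemma}[cf.\ \cite{P}]\label{lem:prism}
The prism has the following properties.
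\begin{description}
\item[(i)] Every $3$-coloring of the path $a_2a_1b_1$ extends to the prism.
\item[(ii)] In every Gram representation of $\zero$ in $\R^3$, all its edges have the same frame.
\end{description}
\end{lemma}

\begin{proof}
(i) Give $a_3$ the color missing from $a_1,a_2$. Then $b_1$ has the color of $a_{1+s}$ for some $s\in\{1,2\}$. Give each $b_r$ the color of $a_{r+s}$, with indices modulo $3$.

(ii) Identify the nodes with their vectors. Both triangles are orthonormal bases, so $M=(a_r^\T b_s)$ is an orthogonal matrix, and its diagonal is zero. For $\{r,s,t\}=\{1,2,3\}$, orthogonality of rows $r$ and $s$ reads $M_{rt}M_{st}=0$. Thus each column of $M$ has only one nonzero entry, and all six vectors lie on the lines $\R a_1,\R a_2,\R a_3$.
\end{proof}

\begin{lemma}\label{lem:planar}
From a connected planar graph $H$ with $m\ge 1$ edges one can construct in polynomial time a planar graph $H'$ such that $\zero\in\EE_3(H')$ if and only if $H$ is $3$-colorable.
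\end{lemma}

\begin{proof}
Embed $H$ in the plane, which takes polynomial time \cite{HT}, and put each edge in a class of its own. While there is more than one class, repeat the following step. By connectivity, some node $i$ meets two classes. Hence two edges $\{i,j\}$ and $\{i,l\}$ that are consecutive around $i$ lie in different classes. Attach a prism with $(a_2,a_1,b_1)=(j,i,l)$ and with three new nodes $a_3,b_2,b_3$. Merge the two classes and the seven new edges into one class.

This step preserves planarity: draw the path $j\,b_2\,l$ close to $j\,i\,l$, in the face between the two consecutive edges, and fill the resulting quadrilateral as in Figure~\ref{fig:prism}. After $m-1$ steps we obtain a planar graph $H'\supseteq H$ with a single class.

By Lemma~\ref{lem:prism}(i), a $3$-coloring of $H$ extends step by step to $H'$. Replacing the colors by the standard basis vectors shows that $\zero\in\EE_3(H')$. Conversely, take a Gram representation of $\zero$ for $H'$ in $\R^3$. By Lemma~\ref{lem:prism}(ii) and induction on the steps, edges in the same class have the same frame. So all edges have one frame, and its three lines are the colors of a $3$-coloring.
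\end{proof}

As in Lemma~\ref{lem:circle}, the apex vectors are orthonormal and confine the other vectors to their orthogonal complement. Hence $\zero\in\EE_k(\nabla^{k-3}H')$ if and only if $\zero\in\EE_3(H')$, and we recover \cite[Theorem 3.2]{ELV}.

\begin{theorem}\label{thm:zero}
For every fixed $k\ge 3$, deciding whether $\zero\in\EE_k(\nabla^{k-3}H')$ for a planar graph $H'$ is NP-hard.
\end{theorem}

The case $k=3$ is due to Peeters; see \cite[Theorem 3.1]{ELV}. We know of his planar construction only through \cite{ELV}, and we claim no priority for the one above.

\section{Testing membership in $\conv\EE_k(G)$}\label{sec:conv}

Let $(G,x)$ be the instance (\ref{eq:instance}). A convex combination prescribes inner products only on average. However, if a linear combination of the vectors has squared length zero on average, then it vanishes in every term. We therefore express each weight by a linear relation among three unit vectors.

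For each edge $e=\{i,j\}$ of $G$, with its ends in a fixed order, put
\[
(\alpha,\beta)=(\alpha_e,\beta_e)=
\begin{cases}(1,1)&\text{if }x_e=-1/2,\\ (3/5,4/5)&\text{if }x_e=0.\end{cases}
\]
For unit vectors $u,v$, the number $\|\alpha u+\beta v\|^2$ equals $2+2u^\T v$ in the first case and $1+\frac{24}{25}u^\T v$ in the second. Thus
\begin{equation}\label{eq:unit}
\|\alpha u+\beta v\|=1\iff u^\T v=x_e.
\end{equation}
Following \cite{ELV}, form $\hG$ by adding for each edge $e=\{i,j\}$ a node adjacent to $i$ and $j$. We call this node $e$ as well. Extend $x$ to $\hx$ by
\[
(\hx_{ie},\hx_{je})=(\alpha+\beta x_e,\ \beta+\alpha x_e)=
\begin{cases}(1/2,1/2)&\text{if }x_e=-1/2,\\ (3/5,4/5)&\text{if }x_e=0.\end{cases}
\]

\begin{lemma}\label{lem:conv}
We have $\hx\in\conv\EE_k(\hG)$ if and only if $x\in\EE_k(G)$.
\end{lemma}

\begin{proof}
A Gram representation of $x$ extends to one of $\hx$ by setting $v_e=\alpha v_i+\beta v_j$, which is a unit vector by (\ref{eq:unit}).

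For the converse, consider for each edge $e=\{i,j\}$ of $G$ the affine function
\[
\ell_e(y)=1+\alpha^2+\beta^2+2\alpha\beta\,y_{ij}-2\alpha\,y_{ie}-2\beta\,y_{je}.
\]
It is nonnegative on $\EE_k(\hG)$, because it equals $\|\alpha v_i+\beta v_j-v_e\|^2$ for any Gram representation $v$ of $y$. It vanishes at $\hx$, where its value is $3-1-1-1$ or $2-\frac{18}{25}-\frac{32}{25}$. Suppose that $\hx$ is a convex combination of points of $\EE_k(\hG)$, and let $y$ be one of them with a positive coefficient. Then $\ell_e(y)=0$ for all $e$. In a Gram representation $v$ of $y$ in $\R^k$, each $\alpha v_i+\beta v_j$ therefore equals the unit vector $v_e$. Now (\ref{eq:unit}) gives $v_i^\T v_j=x_e$ on every edge of $G$, so $x\in\EE_k(G)$.
\end{proof}

By Lemmas~\ref{lem:circle} and~\ref{lem:conv}, the point $\hx$ lies in $\conv\EE_k(\hG)$ exactly when $H$ is $3$-colorable. This proves the second main result.

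\begin{theorem}\label{thm:conv}
For every fixed $k\ge 2$, membership in $\conv\EE_k(G)$ is NP-hard, even if all weights lie in $\{0,\pm 1/2,3/5,4/5\}$.
\end{theorem}

\section{Concluding remarks}\label{sec:final}

The same instances apply to linear optimization. By the proof of Lemma~\ref{lem:conv}, the minimum of $\sum_e\ell_e$ over the compact set $\EE_k(\hG)$ is zero if $H$ is $3$-colorable and positive otherwise. Hence exact linear optimization over $\EE_k(G)$, or over its convex hull, is NP-hard for every fixed $k\ge 2$. A stronger result is known: Piddock \cite{Pid} proved that the rank $k$ maximum cut problem is APX-hard for every fixed $k$.

For $k=2$, the graphs produced in Sections~\ref{sec:circle} and~\ref{sec:conv} are planar when $H$ is planar, and their weights are $\pm 1/2$. Our reduction says nothing about graph classes on which $3$-colorability is easy. In particular, it does not address the case of a single circuit, raised in \cite[Remark 3.1]{ELV}.

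\end{document}
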